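# Computational Limits of Multiband Unlimited Sensing:

Claude

*Autonomous unpublished manuscript*

## A Sharp Distortion Law for Random Spectra under Ring-LWE

**Abstract**

Modulo converters allow sub-Nyquist acquisition of multiband signals with a large dynamic range. The multi-channel decoder of Guo, Shtendel and Bhandari unfolds by $h$-th order differences and spends $h$ extra channels, where $h$ grows with the dynamic range. We identify a regime in which this cost is purely computational and cannot be reduced. We consider Gaussian signals with $K\to\infty$ known, randomly placed bands, of which $\kappa$ alias onto each frequency. A fixed number $L$ of equally delayed channels, with $\kappa<L\le2\kappa$, records between $K^{1+\epsilon}$ and $K^{2-\epsilon}$ frames. The parameters are polynomial in $K$, the bit depth is a large multiple of $\log K$, and the undersampling is deep relative to the precision. With unlimited computation, one extra channel gives vanishing normalized error. Under the Ring Learning with Errors (Ring-LWE) assumption, and outside polynomial transition zones of the dynamic range, the least error achievable in polynomial time tends to $(h+\kappa-L)/\kappa$, clipped to $[0,1]$. Finite differences attain it. For random delays spread over many Nyquist intervals, $\kappa\ge2$ and a large polynomial dynamic range, the gap is total for every fixed $L>\kappa$: the record permits vanishing error, yet efficient tests cannot tell it from noise.

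**Keywords** Folding non-linearity, lattice problems, multiband, statistical–computational gap, sub-Nyquist sampling, unlimited sampling.

## 1 Introduction

A classical sampling theorem says when samples determine a signal, and it also supplies a linear formula that computes the signal. Once acquisition is non-linear, these two statements can have different thresholds.

**Multiband Sampling.** Stable sampling of signals with spectrum $S$ requires at least $|S|/2\pi$ samples per unit time, the Landau rate [1]. Multi-coset systems approach this rate with a few slow, delayed channels [2]. Their channel count is governed by the *aliasing order* $\kappa$, the number of bands that fall onto one frequency at the channel rate. It can be far smaller than the number $K$ of bands.

**The Unlimited Sensing Framework (USF).** In the USF [3], the input is reduced modulo $2\lambda$ before quantization. Guo, Shtendel and Bhandari [4] sample the folded signal at the times $nT+lT_d$, $0\le l<L$. Let $\Omega_g$ bound the frequencies of $g$, and put $\beta=\Omega_gT_d<1$. Each difference across channels shrinks the signal by the factor $\beta$, so the differences of order

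$$h=\left\lceil \log(\|g\|_{\infty}/\lambda)\,/\log(1/\beta)\right\rceil$$

are unaffected by folding. Theorem 1 of [4] recovers $g$ from them when $L\ge h+K$. Its proof uses $K$ only to bound the aliasing order, so the underlying criterion is

$$L\ge h+\kappa. \tag{1}$$

**Motivation, Challenges and Related Work.** The unfolding step behind (1) ignores the band locations. One would expect a decoder that uses them to need fewer channels. This raises three questions.

- Q1 How many channels does the information require?
- Q2 How many does a polynomial-time decoder require, and what error must it incur with fewer?
- Q3 Do generic delays remove the difficulty?

Table 1 lists the closest work.

**Table 1.** Earlier approaches to unfolding.

| Approach | Result | Relation to Q1–Q3 |
|---|---|---|
| Differences and filters [3–5] | Explicit decoders | Sufficient conditions only |
| Prediction [6,7] | Recovery near fundamental limits | Starts from unfolded samples or a decaying tail |
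| Lattice formulations [7,8] | Integer-forcing decoders; stability via shortest vectors | No computational lower bound |
| LWE and continuous LWE [9–11] | Hardness of noisy modular equations | Sensing matrices have independent entries |

In our problem the whole sensing matrix is determined by the carriers and delays. We know of no earlier computational lower bound for folded point samples of multiband signals.

**Contributions.** All results are asymptotic and concern the random model of Section 2.

1. **Information.** With $O(\log K)$ bits per sample, $\kappa+1$ channels give vanishing error at any polynomial dynamic range (Theorem 1(a)).
2. **Computation.** Assume Ring-LWE and $L\le2\kappa$. Outside transition zones, criterion (1) is necessary and sufficient for efficient recovery, and we find the exact error when it fails (Corollary 1). The reason is that an efficient observer learns nothing beyond the $h$-th differences (Theorem 2).
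3. **Generic delays.** Assume Ring-LWE and $\kappa\ge2$. With widely spread random delays and a large polynomial dynamic range, no fixed number of channels lets an efficient decoder beat the zero estimate (Theorem 3).

The positive result combines integer forcing [7] with Siegel's lemma and Wronskians, two classical Diophantine tools [15]. The negative results hide Ring-LWE instances in the carriers. They use the standard principle that a wide distribution is nearly uniform modulo a lattice [9,11].

**Notation.** We normalize $T=1$ and $2\lambda=1$. Write $\mathbb I_L=\{0,\dots,L-1\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\jmath=\sqrt{-1}$. The fold $\mathscr M(x)\in[-\frac12,\frac12)$ is congruent to $x$ modulo 1. The operator $\Delta$ takes differences in the channel index. Distances between probability laws are in total variation. A quantity is *negligible* if it is $O(K^{-A})$ for every $A$. *Efficient* means computable by randomized circuits of size $K^{O(1)}$. Real arithmetic is carried out to polynomially many bits, which changes our estimates negligibly.

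## 2 Multiband Recovery with and without a Time Limit

**Signal Model.** Fix integers $L>\kappa\ge1$, a number $\epsilon\in(0,\frac12)$, and disjoint closed intervals $I_0,\dots,I_{\kappa-1}\subset(0,1)$ of positive length. Divide $[0,\pi)$ into $m$ *slots* $J_r=[\pi r/m,\pi(r+1)/m)$. Draw independent uniform positions $\tau_{r,k}\in I_k$ and form the bands

$$S_{r,k}=J_r+2\pi\lfloor\Omega_g\tau_{r,k}/2\pi\rfloor,\qquad r\in\mathbb I_m,\ k\in\mathbb I_\kappa .$$

The spectrum $S\subset[-\Omega_g,\Omega_g]$ consists of these bands and their mirror images. It has $K=2\kappa m$ bands, and both its aliasing order and its Landau rate equal $\kappa$. For $\nu\in J_r$, let $\omega_{\nu,k}$ be the point of $S_{r,k}$ congruent to $\nu$ modulo $2\pi$. With $\beta=\Omega_gT_d$,

$$\omega_{\nu,k}T_d=\beta\tau_{r,k}+O(T_d). \tag{2}$$

Given $S$, the signal $g$ is the real, centered, stationary Gaussian process with variance $\sigma^2\ge1$ and flat spectral density on $S$.

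**Multi-Channel Sampling Architecture.** The delays are $d_l=lT_d$, except in Section 4. The $B$-bit record $\mathbf y=\mathcal Q(\mathbf g)$ is defined by

$$g_n^l=g(n+d_l),\qquad \mathcal Q(x)=2^{-B}\lfloor2^Bx\rfloor \bmod 1,\qquad 1\le n\le N,\ l\in\mathbb I_L .$$

The aggregate rate is $L/\kappa$ times the Landau rate. We let $K\to\infty$ and assume throughout that

$$K^{1+\epsilon}\le N\le K^{2-\epsilon},\qquad \Gamma:=K\sigma2^B\le\min\{\Omega_g,T_d^{-1}\},\qquad \max\{\Omega_g,T_d^{-1}\}\le K^{O(1)}. \tag{3}$$

A decoder receives $S$, the delays, $\mathbf y$ and a uniform time $t\in[0,N]$. It returns $\widetilde g(t)$, and its error is

$$\mathcal E=\sigma^{-2}\,\mathbb E|g(t)-\widetilde g(t)|^2 .$$

The zero estimate has $\mathcal E=1$.

**Hardness Assumption.** For an odd prime $p$, let $\zeta$ be a primitive $p$-th root of unity. Put $R_p=\mathbb Z[\zeta+\zeta^{-1}]$ and $\mathcal N_p=\{2\pi j/p:1\le j<p/2\}$. We write $a(\nu)$ for the value of $a\in\mathbb Z[\zeta]$ under $\zeta\mapsto e^{\jmath\nu}$. These coordinates make $R_p$ a lattice in $\mathbb R^{\mathcal N_p}$, with coordinatewise multiplication.

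**Assumption 1 (Ring-LWE).** *For all fixed $c$ and $D$, there are moduli $p^c\le q\le p^{O(1)}$ and random $s,e_0,\dots,e_{D-1}\in R_p$, with coordinates bounded by $p^4$, such that the following holds. For independent uniform $a_i\in R_p/qR_p$, no polynomial-size circuit family distinguishes $(a_i,\,a_is+e_i)_{i<D}$ from uniform with advantage above $p^{-2}$ for infinitely many $p$.*

This is the usual decision problem [12] in its small-secret form. That form is obtained by multiplying by a generator of the different, whose coordinates are at most $p^3$, rounding, and using one error as the secret [14]. For every number field, Peikert, Regev and Stephens-Davidowitz [13] give a quantum reduction to decision Ring-LWE from worst-case approximation of shortest independent vectors in ideal lattices. For our parameters the approximation factor is polynomial.

**The Distortion Law.** Our main result is the following.

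**Theorem 1.** *Assume (3) and $\beta\le1$. In (a) and (b), assume also that $2^B\ge(K\sigma/\beta)^{C_0}$, where $C_0$ depends only on $L$.*

*(a) Some decoder that uses only $\kappa+1$ channels has $\mathcal E\to0$.*

*(b) If $h<L$ is an integer with $\sigma\beta^h\le1/\log K$, some efficient decoder has $\mathcal E\to\max\{0,\,1-(L-h)/\kappa\}$.*

*(c) Let Assumption 1 hold and let $L\le2\kappa$. If $h$ is an integer with $L-\kappa<h\le L$ and $\sigma\beta^{h-1}\ge K^{13}$, every efficient decoder has $\liminf\mathcal E\ge1-(L-h)/\kappa$.*

**Corollary 1.** *Let Assumption 1, (3) and the bit condition of Theorem 1 hold, with $\kappa<L\le2\kappa$. Let $\sigma=K^a$ and $\beta=K^{-b}$, where $a,b>0$ and $a/b\notin\mathbb Z$. Put $h=\lceil a/b\rceil$ and suppose that $a-(h-1)b\ge13$. Then the least limiting error is $0$ among all decoders, and it is*

$$\min\Big\{1,\ \max\Big\{0,\ \frac{h+\kappa-L}{\kappa}\Big\}\Big\}$$

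*among efficient decoders. The latter vanishes exactly when (1) holds.*

The corollary is immediate; when $h>L$, apply (c) with $L$ in place of $h$. For example, take $\kappa=4$ and $L=5$, which is $1.25$ times the Landau rate. For $h=1,\dots,5$, the best efficient errors are $0,\frac14,\frac12,\frac34,1$.

We prove (a) and (b) here, and (c) in Section 3.

**Recovery from Linear Measurements.** The first lemma says that each linear measurement per frame is worth a fraction $1/\kappa$ of the signal energy.

**Lemma 1.** *Fix $S$ and the delays.*

*(i) A decoder that sees only a randomized function of $uN$ linear functionals of $\mathbf g$ has $\mathcal E\ge1-u/\kappa$.*

*(ii) Let $1\le u\le\kappa$ and $X_{n,i}=\sigma^{-1}\sum_lb_{i,l}g_n^l$ for $i\in\mathbb I_u$, with real $b_{i,l}$. Put $[\mathbf H(\nu)]_{i,k}=\sum_lb_{i,l}e^{\jmath\omega_{\nu,k}d_l}$. Suppose that $\mathbf H(\nu)=\mathbf H_r+O(1/K)$ on each $J_r$, with $\|\mathbf H_r\|=O(1)$. Suppose also that, for all but $o(m)$ slots, $\mathbf H_r$ has rank $u$ and its pseudoinverse satisfies $\|\mathbf H_r^\dagger\|\le\log K$.*

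*Then the covariance of $X$ has norm $O(1)$. Any estimate with $\mathbb E\|\widetilde X-X\|_2^2=o(N/\log^2K)$ can be efficiently converted into a decoder with $\mathcal E=1-u/\kappa+o(1)$.*

*Proof.* (i) Let $\mathcal B_S$ be the real $L_2$ functions with spectrum in $S$. Its reproducing kernel $k_t$ satisfies $\|k_t\|_2^2=\kappa$. Hence

$$g(t)=\sigma\kappa^{-1/2}\,W(k_t), \tag{4}$$

where $W$ is Gaussian white noise on $\mathcal B_S$. The functionals reveal $W$ on a subspace with an orthonormal basis $\{f_j\}$ of size at most $uN$. The conditional mean has error $1-(\kappa N)^{-1}\sum_j\int_0^Nf_j^2\ge1-u/\kappa$.

(ii) Extend $X$ to all $n\in\mathbb Z$. Its spectral density is $\kappa^{-1}\mathbf H\mathbf H^*$, which gives the covariance bound.

Define real $\phi_i\in\mathcal B_S$ by $\widehat\phi_i=[\mathbf H_r^\dagger]_{k,i}$ on $S_{r,k}$, and by $\widehat\phi_i=0$ on the bands of exceptional slots. By Poisson summation, the estimator $\sum_{n\in\mathbb Z,i}X_{n,i}\phi_i(t-n)$ applies $\mathbf H_r^\dagger\mathbf H(\nu)$ to the $\kappa$ components of $g/\sigma$ that alias onto $\nu$. These components are uncorrelated and have equal power. On non-exceptional slots, the matrix is within $o(1)$ of an orthogonal projection of rank $u$. The time-averaged error is therefore $1-u/\kappa+o(1)$.

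It remains to truncate the sum. Each $\widehat\phi_i$ is a step function with $O(K)$ jumps and modulus at most $\log K$. Thus $\|\widehat\phi_i(\cdot+\omega)-\widehat\phi_i\|_2^2=O(K|\omega|\log^2K)$. Averaging over $|\omega|\le2/x$ and using Plancherel gives

$$\int_{|t|>x}\phi_i^2=O(K\log^2K/x).$$

By the covariance bound, the terms with $n\notin[1,N]$ have expected energy on $[0,N]$ at most

$$C\sum_i\int\min\{|t|+1,N+1\}\,\phi_i(t)^2\,dt=O(K\log^3K)=o(N).$$

Finally, the map $X\mapsto\sum X_{n,i}\phi_i(\cdot-n)$ has norm $O(\log K)$ from $\ell_2$ to $L_2$. So $\widetilde X$ may replace $X$. □

*Proof of Theorem 1(b).* Each $\Delta^hg_n^l$ is Gaussian with standard deviation at most $\sigma\beta^h\le1/\log K$. Except with negligible probability, all of them have modulus below $\frac14$. In that case $\mathscr M(\Delta^hy_n^l)=\Delta^hg_n^l+O(2^{-B})$.

Put $u=\min\{\kappa,L-h\}$ and

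$$X_{n,i}=\sigma^{-1}\beta^{-(h+i)}\Delta^{h+i}g_n^0,\qquad [\mathbf H_r]_{i,k}=\Big(\frac{e^{\jmath\beta\tau_{r,k}}-1}{\beta}\Big)^{h+i}. \tag{5}$$

Further differencing gives each $X_{n,i}$ with error $O(2^{-B}\beta^{-L})=O(1/K)$. The estimates are polynomially bounded, so the failure event contributes negligibly.

By (2), $\mathbf H(\nu)=\mathbf H_r+O(1/\Omega_g)$. The Vandermonde nodes in (5) are bounded, and they are separated from each other and from zero, uniformly in $\beta$. Lemma 1(ii) applies. □

**Integer Filters Adapted to the Spectrum.** For (a), we replace differences by integer filters that are small only on $S$. In the next lemma, $\mathbf g$ contains only the channels $l=0,\dots,\kappa$, and $N_0=\lceil\sqrt{KN}\rceil$.

**Lemma 2.** *Let $K^{-O(1)}\le\eta\le K^{-3\kappa}/\sigma$ and $2^B\ge\eta^{-(6\kappa+7)}$. Suppose that $e^{\jmath\omega d_l}=x_{r,k,l}+O(1/\Gamma)$ on $S_{r,k}$, where the vectors $\mathbf x_{r,k}=(x_{r,k,l})_{l=0}^\kappa$ have unimodular entries and are independent for different $r$. Suppose also that every real unit vector $\mathbf v$ satisfies*

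$$\Pr\big(|\det(\mathbf v,\mathbf x_{r,0},\dots,\mathbf x_{r,\kappa-1})|\le2\sqrt\eta\big)\le1/m. \tag{6}$$

*Then, with probability $1-o(1)$, there is an integer matrix $\mathbf F$ with $(\kappa+1)(N-N_0)$ independent rows, each of $\ell_1$-norm at most $\eta^{-(6\kappa+6)}$, such that every entry of $\mathbf F\mathbf g$ has standard deviation $O(1/K)$.*

*Proof.* We find one filter by counting and obtain the others by differentiating it.

**One Filter.** Put $\epsilon_0=1/(8\kappa)$, $N_1=\lceil(1+\epsilon_0)N_0\rceil$ and $\Lambda=\lceil\eta^{-(6\kappa+4)}\rceil$. For polynomials $F_0,\dots,F_\kappa$ of degree below $N_0$, set

$$G_{r,k}(\nu)=\sum_lx_{r,k,l}F_l(e^{\jmath\nu}).$$

Consider the real and imaginary parts of $G_{r,k}$ at the points of $(2\pi/N_1)\mathbb Z$ within $\epsilon_0\pi/m$ of $J_r$. The total number of these linear forms is at most

$$\kappa(1+2\epsilon_0)N_1+2\kappa m\le(\kappa+\tfrac12)N_0 .$$

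Let the coefficients range over $\{0,\dots,\Lambda\}$. The values of each form lie in at most $\Lambda\eta^{-3}$ intervals of length $\eta^2$. Since $(\Lambda\eta^{-3})^{\kappa+1/2}<\Lambda^{\kappa+1}$, two coefficient vectors fall into the same intervals. Their difference gives integer polynomials $F_l$, not all zero, with coefficients bounded by $\Lambda$. They satisfy $|G_{r,k}|\le2\eta^2$ at the chosen points.

Take a Schwartz function $\psi$ with $\widehat\psi=1$ on $[0,2\pi/(1+\epsilon_0)]$ and $\widehat\psi=0$ on the other $2\pi$-translates of that interval. Then

$$G_{r,k}(\nu)=\sum_{j\in\mathbb Z}G_{r,k}(2\pi j/N_1)\,\psi(N_1\nu/2\pi-j).$$

For $\nu\in J_r$, the unchosen points contribute negligibly to this sum and its derivatives, because $N_1/m\ge K^{\epsilon/2}$. Hence

$$|G_{r,k}^{(i)}(\nu)|\le CN_1^\kappa\eta^2\le\eta,\qquad \nu\in J_r,\ 0\le i\le\kappa. \tag{7}$$

**Linear Independence.** For a fixed $\mathbf v$, the event in (6) occurs in at least $j=\lceil\sqrt m\rceil$ slots with probability at most $\binom mjm^{-j}\le1/j!$. The determinant is $O(1)$-Lipschitz in $\mathbf v$, so we may take a union bound over a net of polynomial size. With probability $1-o(1)$, every unit $\mathbf v$ then has $|\det|\ge\sqrt\eta$ in all but $j$ slots.

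Suppose that $\sum_lv_lF_l=0$ for a real unit vector $\mathbf v$. By (7) and Cramer's rule, $|F_l(e^{\jmath\nu})|=O(\sqrt\eta)$ on all but $j$ slots. On the others, $|F_l|\le N_0\Lambda\le\eta^{-O(1)}$. Therefore $\int_0^{2\pi}\log|F_l(e^{\jmath\nu})|\,d\nu<0$ for every $l$. By Jensen's formula, this integral is non-negative for a nonzero integer polynomial. The contradiction shows that $F_0,\dots,F_\kappa$ are linearly independent.

**The Full System.** Write $F_l(z)=\sum_jF_l[j]z^j$ and define

$$[\mathbf F\mathbf g]_{i,n}=\sum_{l,j}j^iF_l[j]\,g^l_{n+j},\qquad0\le i\le\kappa,\ 1\le n\le N-N_0 .$$

A dependence among the rows would give polynomials $Q_i$, not all zero, with $\sum_iQ_i\,(z\partial_z)^iF_l=0$ for all $l$. This is impossible because independent polynomials have nonzero Wronskian.

Each row has $\ell_1$-norm at most $(\kappa+1)N_0^{\kappa+1}\Lambda\le\eta^{-(6\kappa+6)}$. By (7), its frequency response on $S$ is at most $\eta+O(\eta^{-(6\kappa+6)}/\Gamma)=O(1/(K\sigma))$. □

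To verify (6), we use a small-ball bound. Let $z_1,\dots,z_j$ be independent and uniform on arcs of the unit circle of length at least $\ell$. If $\mathsf A$ is affine in each variable and has largest coefficient modulus $\|\mathsf A\|$, then

$$\Pr\big(|\mathsf A(z_1,\dots,z_j)|<\|\mathsf A\|\delta^j\big)=O(j\delta/\ell). \tag{8}$$

Indeed, $|az+b|<\delta\max\{|a|,|b|\}$ confines $z$ to an arc of length $O(\delta)$. Induction on $j$ gives (8).

*Proof of Theorem 1(a).* Take $x_{r,k,l}=z_k^l$, where $z_k=e^{\jmath\beta\tau_{r,k}}$. Up to sign, the determinant in (6) equals

$$\prod_{k<k'}(z_k-z_{k'})\ \sum_{l=0}^\kappa(-1)^lv_l\,\mathrm e_{\kappa-l}(z_0,\dots,z_{\kappa-1}),$$

where $\mathrm e_j$ are the elementary symmetric polynomials. The product has modulus at least $(c\beta)^{\kappa^2}$, and (8) applies to the sum with $\ell=c\beta$. So Lemma 2 applies with $\eta=(\beta/(K\sigma))^{C_1}$, for suitable $C_1$ and $C_0$. If no matrix $\mathbf F$ exists, the decoder returns zero.

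Otherwise, write $\mathbf y\equiv\mathbf g+\mathbf w\pmod 1$ with $\|\mathbf w\|_\infty\le2^{-B}$. Except with negligible probability,

$$\mathscr M(\mathbf F\mathbf y)=\mathbf F(\mathbf g+\mathbf w).$$

The decoder can thus evaluate, at $\mathbf g+\mathbf w$, every functional in the row space of $\mathbf F$.

Define $X$ by (5) with $h=0$ and $u=\kappa$. The vectors $\mathbf a$ for which $\langle\mathbf a,X\rangle$ is such a functional form a subspace of codimension at most $(\kappa+1)N_0$. Let $\Pi$ be the orthogonal projection onto it. The decoder obtains $\Pi X$ with squared error $O(N/K^2)$. The covariance bound gives $\mathbb E\|X-\Pi X\|_2^2=O(N_0)=O(NK^{-\epsilon/2})$. Lemma 1(ii) completes the proof. □

**Scope and Limitations.**

- The exponent 13 is not optimized. The results say nothing about the small values of $K$ tested in [4]. They also leave a gap when some $\sigma\beta^i$ lies between $1/\log K$ and $K^{13}$.
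- The record contains no known unfolded segment, so prediction [6,7] has no starting point.
- The spectrum is part of the input. The only expensive step in (a) is finding $\mathbf F$, which could be reused for a permanently fixed spectrum.
- The properties of $\mathbf F$ can be checked efficiently, so (c) could not hold if $\mathrm P=\mathrm{NP}$. Some hardness assumption is therefore needed.

## 3 Sub-Nyquist Unlimited Sensing as Ring-LWE

A *score* is an efficient function of $(S,\text{delays},\mathbf y,t,x)$ that takes values in $[0,1]$ and is 1-Lipschitz in $x$. We evaluate it at $x=g(t)/\sigma$. Ordinary tests on the record are scores that ignore $t$ and $x$.

Let $\mathcal G_h\subset\mathbb T^{NL}$ be the image of the real arrays that are, in each frame, polynomials in $l$ of degree below $h$. Adding a uniform element of $\mathcal G_h$ erases everything except the $h$-th differences.

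**Theorem 2.** *Under the hypotheses of Theorem 1(c), let $\mathbf U$ be independent and uniform on $\mathcal G_h$. Replacing $\mathcal Q(\mathbf g)$ by $\mathcal Q(\mathbf g+\mathbf U)$ changes the expectation of any score by $O(1/K)$.*

We split the proof into two sub-problems. P1 shows that a Ring-LWE instance hidden in the spectrum masks a periodic part of the record. P2 hides the instance and shows that these periodic parts generate $\mathcal G_h$.

### 3.1 Sub-Problem P1: Masking the Record

**Overview.** Fix a prime $m<p<2m$. The points of $\mathcal N_p$ lie in distinct slots, because $2\pi/p>\pi/m$. Since $p\nmid2m$, each is at distance at least $\pi/(mp)>m^{-2}$ from every slot boundary.

Put $\mathbb T_p=\mathbb R^{\mathcal N_p}/R_p$. The basis $\zeta^j+\zeta^{-j}$, $1\le j<p/2$, gives a fundamental parallelepiped $\mathcal P$ with coordinates bounded by $p$. Set $M=\sigma m^{-9}$.

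A *planting* consists of multipliers $\gamma_{l,i}\in\mathbb Z[\zeta]$, $i\in\mathbb I_D$, with coordinates $O(1)$, together with an efficient randomized procedure. Here $D$ is fixed. The procedure maps a uniform $\alpha\in\mathbb T_p^D$ to a spectrum and delays, and it has two properties.

1. The law of its output is within $O(m^{-2})$ of the prescribed law.
2. Except with probability $O(m^{-2})$, there are representatives $\xi_i\in\mathbb R^{\mathcal N_p}$ of $\alpha_i$ and amplitudes $A_{\nu,k}=O(M)$ such that

$$\sum_kA_{\nu,k}e^{\jmath\omega_{\nu,k}d_l}=\sum_i\gamma_{l,i}(\nu)\xi_i(\nu)+O(M/\Gamma),\qquad\nu\in\mathcal N_p,\ l\in\mathbb I_L. \tag{9}$$

Define

$$\Theta_p(\xi)_n^l=2\operatorname{Re}\sum_{\nu\in\mathcal N_p}e^{\jmath\nu n}\sum_i\gamma_{l,i}(\nu)\xi_i(\nu).$$

For $\xi\in R_p^D$, each entry is the trace of an algebraic integer, and hence an integer. So $\Theta_p$ induces a homomorphism $\mathbb T_p^D\to\mathbb T^{NL}$.

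**Proposition 1.** *Let Assumption 1 and (3) hold. Suppose that every prime in $(m,2m)$ has a planting, with uniform constants. Let $\mathbf U$ be independent and uniform on $\mathcal G=\sum_p\Theta_p(\mathbb T_p^D)$. Then replacing $\mathcal Q(\mathbf g)$ by $\mathcal Q(\mathbf g+\mathbf U)$ changes the expectation of any score by $O(1/K)$.*

*Proof.* Write $\mathbf U$ as a sum of independent masks, one for each prime, each the image under $\Theta_p$ of a uniform point. Add them one at a time. There are fewer than $m$ steps, so it suffices to bound the effect of each by $O(m^{-2})$. Fix $p$, and let $\mathbf U'$ be the sum of the earlier masks.

**The Distinguisher.** Use Assumption 1 with $q\ge m^{11}2^B$. Given a challenge $(a_i,b_i)_{i<D}$, draw independent uniform $\upsilon_i,\upsilon_i'\in\mathcal P$ and set

$$\alpha_i=(a_i+\upsilon_i)/q,\qquad\alpha_i'=(b_i+\upsilon'_i)/q\qquad\text{in }\mathbb T_p .$$

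Then $\alpha$ is uniform. Run the planting on $\alpha$ to obtain $S$. Draw $t$, $\mathbf U'$ and the required values of a fresh signal $g_0$ with spectrum $S$. Accept with probability equal to the score at

$$\mathbf y=\mathcal Q\big(\mathbf g_0+\mathbf U'+\Theta_p(\alpha')\big),\qquad x=g_0(t)/\sigma. \tag{10}$$

**Uniform Challenge.** Here $\alpha'$ is uniform and independent of everything else. Up to $O(m^{-2})$, (10) is the experiment *after* the mask for $p$ is added.

**Ring-LWE Challenge.** Here $\alpha_i'=s\alpha_i+O(p^5/q)$ in $\mathbb T_p$. Assume that (9) holds. For the analysis only, define

$$f(t)=2\operatorname{Re}\sum_{\nu,k}s(\nu)A_{\nu,k}e^{\jmath\omega_{\nu,k}t},\qquad\|f\|_\infty=O(m^5M)=O(\sigma m^{-4}).$$

By (9), the samples of $f$ equal $\Theta_p(s\xi)+O(m^5M/\Gamma)$. Since $s\in R_p$, the vector $s\xi_i$ represents $s\alpha_i$. The map $\Theta_p$ amplifies maximum norms by $O(p)$. Therefore

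$$f(n+d_l)\equiv\Theta_p(\alpha')_n^l+O(m^{-5}2^{-B})\pmod1. \tag{11}$$

We now absorb $f$ into the Gaussian signal. Take a Schwartz function $\psi_0$, real and of integral 1, with spectrum in $[-1,1]$. Let $\chi$ be the convolution of $\mathbf 1_{[-m^3,m^3]}$ with $m^{-2}\psi_0(\cdot/m^2)$. Then $\chi-1$ is negligible on $[0,N+1]$, the spectrum of $\chi$ lies in $[-m^{-2},m^{-2}]$, and $\|\chi\|_2=O(m^{3/2})$.

The separation from the slot boundaries gives $\chi f\in\mathcal B_S$. Put $g=g_0+\chi f$, and condition on everything except $g_0$. In (4), adding $\chi f$ shifts the white noise by a vector of norm $\sqrt\kappa\|\chi f\|_2/\sigma=O(m^{-5/2})$. Such a shift changes a standard Gaussian law by at most its norm. Hence $g$ has the prescribed law, up to $O(m^{-5/2})$.

Each sample of $g_0$ has a bounded density modulo 1, since $\sigma\ge1$. By (11), the record in (10) equals $\mathcal Q(\mathbf g+\mathbf U')$ except with probability $O(Nm^{-5})$. Also, $|g(t)-g_0(t)|/\sigma=O(m^{-4})$. Up to $O(m^{-2})$, the acceptance probability is thus the expected score *before* the mask for $p$ is added.

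By Assumption 1, the two acceptance probabilities differ by at most $p^{-2}$ for all large $m$ and all $p\in(m,2m)$. Otherwise, choosing an offending prime for infinitely many $m$ would give a forbidden circuit family. □

### 3.2 Sub-Problem P2: Planting in the Carriers

**Overview.** A slot has $\kappa$ carrier positions, and we may choose $\kappa$ real weights. Together they control $2\kappa$ moments, as in Prony's method [16]. This is the source of the restriction $L\le2\kappa$.

Define the Krawtchouk polynomials $\mathsf P_i$ by

$$(1+z)^l(1-z)^{L-1-l}=\sum_{i<L}\mathsf P_i(l)z^i,\qquad l\in\mathbb I_L .$$

They are integer-valued, and $\mathsf P_i(l)$ has leading term $(2l)^i/i!$.

**Lemma 3.** *Let $\beta\le1$, $L\le2\kappa$, $L-\kappa<h\le L$ and $\sigma\beta^{h-1}\ge K^{13}$. Then every prime in $(m,2m)$ has a planting with $D=h$ and $\gamma_{l,i}=\mathsf P_i(l)(\zeta-\zeta^{-1})^i$.*

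*Proof.* **Moment Coordinates.** For positions $\tau\in\prod_kI_k$ and weights $c\in\mathbb R^\kappa$, put

$$x_k=\beta^{-1}\tan(\beta\tau_k/2),\qquad\mu_i=\sum_kc_kx_k^i\quad(i\in\mathbb Z).$$

The nodes $x_k$ are positive and distinct. They are smooth in $\beta\in[0,1]$, and $\partial x_k/\partial\tau_k>0$. Given $v\in\mathbb R^{h+\kappa-L}$, define $c$ by the Vandermonde system

$$(\mu_i)_{L-\kappa\le i<h}=v,\qquad\mu_i=0\quad(h\le i<L).$$

At $v=(1,0,\dots,0)$, no weight vanishes. Otherwise the $\kappa-1$ consecutive zero moments would force the remaining weights to vanish too. By compactness, the weights stay away from zero near a fixed closed cube $V$ about this point.

When all weights are nonzero, any $2\kappa$ consecutive moments determine the weights and the ordered nodes. Their Jacobian is a nonzero confluent Vandermonde determinant, multiplied by $\prod c_k$ and powers of the nodes. Consequently,

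$$\Phi(v,\tau)=(\mu_i)_{L-2\kappa\le i<h}$$

is a diffeomorphism from a neighborhood of the box $V\times\prod I_k$ onto its image. By compactness, $\Phi$ and its inverse have bounded first and second derivatives, uniformly in $\beta$.

For small $\delta$, the map $\Phi^{-1}(\Phi(\cdot)+\delta)$ is therefore within $O(|\delta|)$ of the identity in $C^1$. It changes the uniform law on the box by $O(|\delta|)$. Since $L\le2\kappa$, the coordinates of $\Phi$ include $\mu_0,\dots,\mu_{h-1}$.

**The Procedure.** For each $\nu\in\mathcal N_p$, draw $(v,\tau)$ independently and uniformly from the box, and set

$$\xi_i(\nu)=M\Big(\frac{\beta}{2\sin\nu}\Big)^i\mu_i,\qquad i\in\mathbb I_h. \tag{12}$$

The factor multiplying $\mu_i$ is at least $2^{-L}M\beta^{h-1}\ge2^{-L}m^4$.

Let $\rho_i\in\mathcal P$ represent $\alpha_i-\xi_i$. Because $\alpha$ is uniform, $\rho$ is independent of all the pairs $(v,\tau)$. Translate the coordinates $\mu_0,\dots,\mu_{h-1}$ of $\Phi$ so that $\xi_i$ becomes $\xi_i+\rho_i$. The new $\xi_i$ represents $\alpha_i$.

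Conditionally on $\rho$, this is a fixed translation of size $O(m^{-3})$ in each of fewer than $m$ slots. The joint law of the pairs changes by $O(m^{-2})$. In particular, they all remain in the box except with that probability. Use each new $\tau$ as the positions of the slot containing $\nu$, and draw the other slots from the prescribed law. The procedure is efficient because $\Phi$ has fixed dimension.

**The Amplitudes.** Put $z_k=\jmath\beta x_k$, so that $e^{\jmath\beta\tau_k}=(1+z_k)/(1-z_k)$. With $A_{\nu,k}=Mc_k(1-z_k)^{L-1}=O(M)$, we get

$$\sum_kA_{\nu,k}e^{\jmath l\beta\tau_k}=M\sum_{i<h}\mathsf P_i(l)(\jmath\beta)^i\mu_i\overset{(12)}{=}\sum_{i<h}\gamma_{l,i}(\nu)\xi_i(\nu).$$

Now (2) and $T_d\le1/\Gamma$ give (9). □

*Proof of Theorem 2.* By Lemma 3 and Proposition 1, it remains to show that $\mathcal G=\mathcal G_h$. The real ranges of the maps $\Theta_p$ together are spanned by the arrays

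$$\mathsf P_i(l)\cos\nu n\quad(i\text{ even}),\qquad\mathsf P_i(l)\sin\nu n\quad(i\text{ odd}),$$

where $i<h$ and $\nu\in\bigcup_p\mathcal N_p$. By the prime number theorem, there are at least $cm^2/\log m>2N$ distinct such frequencies. A nonzero trigonometric polynomial of degree at most $N$ cannot vanish at all of them. Hence the vectors $(\cos\nu n)_{n=1}^N$ span $\mathbb R^N$, and so do the vectors $(\sin\nu n)_{n=1}^N$. Since $\mathsf P_0,\dots,\mathsf P_{h-1}$ span the polynomials of degree below $h$, the claim follows. □

*Proof of Theorem 1(c).* Given an efficient decoder, let $\widetilde x$ be $\widetilde g(t)/\sigma$ clipped to $[-\log K,\log K]$. Consider the loss $\min\{(x-\widetilde x)^2,4\log^2K\}$. On the true record its expectation is at most $\mathcal E+o(1)$, because $x$ is standard Gaussian.

Dividing the loss by $4\log^2K$ gives a score. By Theorem 2, masking the record changes the expected loss by $O(\log^2K/K)$.

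The masked record is a randomized function of the $(L-h)N$ functionals $\Delta^hg_n^l$. By Lemma 1(i), $\mathbb E(x-\widetilde x)^2\ge1-(L-h)/\kappa$ on that record. Truncating the loss matters only when $|x|>\log K$, and has negligible effect. □

## 4 Random Delays

**Overview.** Equal spacing is a special choice. We now take $d_l=\theta_lT_d$, with known, independent, uniform $\theta_l\in[0,1]$. We also take $\beta$ large, so that each burst of samples covers many Nyquist intervals. The number of channels may be any constant above $\kappa$.

**Theorem 3.** *For these delays, assume (3), $L>\kappa\ge2$ and $\beta\ge\Gamma^{3L+9}$.*

*(a) If $2^B\ge(K\sigma)^{C_0}$, where $C_0$ depends only on $L$, some decoder has $\mathcal E\to0$.*

*(b) Let Assumption 1 hold and let $\sigma\ge K^{16}$. Given $S$ and the delays, efficient tests distinguish $\mathbf y$ from independent uniform $B$-bit symbols with advantage only $O(1/K)$. Every efficient decoder has $\liminf\mathcal E\ge1$.*

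*Proof.* **Equidistribution of Phases.** Given $\theta$, let $\mu$ be the law of $(\beta\tau_{r,k}\theta_l/2\pi)_l$ on $\mathbb T^L$. For $\mathbf j\in\mathbb Z^L\setminus\{0\}$,

$$|\widehat\mu(\mathbf j)|\le\min\{1,\,C/(\beta|\langle\mathbf j,\theta\rangle|)\}.$$

This has expectation $O(\beta^{-1/2})$, since $\langle\mathbf j,\theta\rangle$ has density at most 1. For every integer $H\ge1$, the Erdős–Turán–Koksma inequality [17] bounds the discrepancy of $\mu$ over boxes by

$$C_L\Big(\frac1H+\sum_{0<\|\mathbf j\|_\infty\le H}\frac{|\widehat\mu(\mathbf j)|}{\prod_l\max\{1,|j_l|\}}\Big).$$

With $H=\lceil\beta\rceil$, the expected discrepancy is $O(\beta^{-1/3})$.

Divide $\mathbb T^L$ into $\lceil\Gamma\rceil^L$ equal cubes. The cube selected by $\mu$ is uniform up to an expected distance $O(\Gamma^L\beta^{-1/3})=O(m^{-3})$. Up to $O(m^{-2})$, the model can therefore be generated as follows. Draw $\theta$ and independent uniform unimodular numbers $x_{r,k,l}$. Then draw each $\tau_{r,k}$ conditionally on its phase vector lying in the same cube as the phases of $(x_{r,k,l})_l$. Rejection sampling does this efficiently, with total failure probability $O(m^{-2})$. By (2),

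$$e^{\jmath\omega d_l}=x_{r,k,l}+O(1/\Gamma)\qquad\text{on }S_{r,k}. \tag{13}$$

**Recovery.** The determinant in (6) is affine in each $x_{r,k,l}$ and has coefficients $\pm v_l$. By (8), Lemma 2 applies with $\eta=(K\sigma)^{-C_1}$.

Take $X_{n,i}=g_n^i/\sigma$ and $[\mathbf H_r]_{i,k}=x_{r,k,i}$ for $i<\kappa$. Applied to $\det\mathbf H_r$, (8) gives $\Pr(\|\mathbf H_r^{-1}\|>\log K)=o(1)$. By Markov's inequality, the hypotheses of Lemma 1(ii) hold with probability $1-o(1)$. The decoding argument of Theorem 1(a), with this $X$, proves (a).

**Planting.** Take $D=2L$, with multipliers chosen so that the right side of (9) has main term $\xi_{l,0}(\nu)+e^{\jmath\nu}\xi_{l,1}(\nu)$. For $\nu\in\mathcal N_p\cap J_r$, define these real coordinates by

$$MZ_{\nu,l}=\xi_{l,0}(\nu)+e^{\jmath\nu}\xi_{l,1}(\nu),\qquad Z_{\nu,l}=x_{r,0,l}+x_{r,1,l}.$$

As in Lemma 3, add to $\xi$ the representative $\rho\in\mathcal P^D$ of $\alpha-\xi$. It is independent of the phases. Each $Z_{\nu,l}$ moves by $O(m/M)=O(m^{-6})$.

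The density of $Z_{\nu,l}$ is $(\pi^2|Z|\sqrt{4-|Z|^2})^{-1}$ on $|Z|<2$. A translation by $\delta$ changes this law by $O(|\delta|^{1/2})$. Indeed, this bounds the mass within $O(|\delta|)$ of the two singular sets, and integrating the gradient gives the same bound elsewhere. The joint law thus changes by $O(m^{-2})$.

Split each new $Z_{\nu,l}$ into its two unimodular summands, in random order, and then draw the positions as above. By (13), condition (9) holds with $A_{\nu,0}=A_{\nu,1}=M$ and all other amplitudes zero.

The ranges of the maps $\Theta_p$ contain $\cos\nu n$ in each channel separately. As in the proof of Theorem 2, $\mathcal G=\mathbb T^{NL}$. Proposition 1 gives indistinguishability. The argument for Theorem 1(c), with $u=0$ in Lemma 1(i), gives the error bound. □

## 5 Conclusions

In the random multiband model studied here, one spare channel carries enough information for vanishing error. Under Ring-LWE, at rates up to twice the Landau rate and outside the transition zones, efficient recovery nevertheless requires the full finite-difference count $L\ge h+\kappa$. Each missing channel costs a fraction $1/\kappa$ of the signal energy. For $\kappa\ge2$ and a large polynomial dynamic range, widely spread random delays preserve the information but make the entire record pseudorandom. The closely spaced delays of [4] thus serve a computational purpose.

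We have not determined the efficient error for equal delays with $L>2\kappa$, for records longer than $K^{2-\epsilon}$ frames, or inside the transition zones.
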